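# How Much Can Historical Data Tell the NP-LEAP? An Entropy Threshold for Borrowing at a Fixed Exchangeability Proportion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonparametric latent exchangeability prior (NP-LEAP) models historical controls as a mixture $\gamma f+(1-\gamma)g$ of the current density $f$ and a nuisance density $g$, each with a Dirichlet process mixture prior. Its tipping point analysis holds $\gamma$ fixed. Since the mixture does not identify $f$, one expects that historical data alone cannot determine it. We show that this depends on an explicit entropy $H$ of the two base measures. If $H\le1$, then, apart from label switching, the historical data recover $f$ for almost every draw from the prior, with no concurrent controls and however small $\gamma$ is. If $H>1$, recovery almost surely fails, and a historical study of any size reduces the expected posterior variance by at most a constant factor. When the historical cluster parameters are observed, we also find the exact exponent at which this variance decays. For equal base measures and concentration parameters $1/2$, it is half the Erdős–Tenenbaum–Ford constant $0.086\ldots$ of the multiplication table problem.

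*Keywords:* Bayesian nonparametrics; Effective sample size; Identifiability; Subset sums; Tipping point analysis

## 1 Introduction

A trial that borrows historical controls has to explain how many patients those controls are worth. The NP-LEAP of Alt et al. (2026) appears to make this easy. Each historical patient is exchangeable with the current patients with probability $\gamma$, so about $\gamma n_0$ of the $n_0$ historical patients are borrowed. Sensitivity to borrowing is assessed by fixing $\gamma$ on a grid.

Identifiability suggests a different answer. The historical data reveal at most the density $h=\gamma f+(1-\gamma)g$. Even with $\gamma$ known, every density $f\le h/\gamma$ is compatible with $h$. The information about $f$ should therefore saturate as $n_0$ grows.

This paper shows that neither answer is right in general. Under Dirichlet process priors, $h$ determines its mixture components, and each component belongs wholly to $f$ or wholly to $g$. Fixing $\gamma$ supplies one equation: the weights of the components of $f$ sum to $\gamma$. The posterior thus solves a subset sum problem with infinitely many unknown labels. We determine exactly when this one equation reveals all of them.

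### 1.1 Related Work

Alt et al. (2026) prove that the NP-LEAP posterior is consistent for $f$ as the current sample size $n$ grows with $n_0=O(n)$. Their theorem does not measure what the historical data add. For the parametric LEAP, Alt et al. (2024) measure borrowing by the number of patients classified as exchangeable. We use posterior variance, as in the effective sample size calculations of Neuenschwander et al. (2010).

Two-component nonparametric mixtures are usually identified through structure, such as independent coordinates (Hall and Zhou, 2003) or symmetry (Bordes et al., 2006). Recent Bayesian work treats the recovery of a single mixing measure (Ascolani, 2026; Bariletto et al., 2026). Our question is whether a mixing measure, once recovered, can be split in two.

The closest mathematical work is that of Peres, Simon and Solomyak (2006). Answering a question of Arratia (1998), they show that a fair random subset sum of a scale-invariant Poisson process with intensity $\kappa\,dw/w$ has an absolutely continuous conditional law exactly when $\kappa\log2>1$. The comparison of entropy with decay rate is theirs, as is the second moment argument that we adapt in Lemma 3. Brito et al. (2018) meet the same threshold for Ewens partitions. These papers study the set or the law of the sums. We study the recovery of a planted subset from a prescribed sum, and the size of the error in finite samples. Our upper bound on that error uses the bounding method of Gallager (1965), in the form given by Arikan (1996).

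### 1.2 Contributions

We obtain three results. First, we find the exact threshold for recovery of $f$ from historical data alone. It holds for every fixed $\gamma\in(0,1)$, includes the critical case, and applies to the location-scale Gaussian kernel of the NP-LEAP, with or without censoring. Second, we bound the gain from borrowing for all $n$ and $n_0$, and the bound has the exact order above the threshold. Third, we find the exact exponent of recovery when the historical cluster parameters are observed.

Section 2 gives the model and the questions, and Section 3 states the results. Section 4 considers hyperparameter choices, and Section 5 discusses limitations. Complete proofs are in the Supplementary Material.

## 2 Model and Scientific Questions

For $\theta=(m,s)\in\Theta=\mathbb R^d\times(0,\infty)$, let $\phi_\theta$ be the $N(m,sI_d)$ density. Write $f_\mu=\int\phi_\theta\,\mu(d\theta)$ and $g_\nu=\int\phi_\theta\,\nu(d\theta)$. The NP-LEAP takes independent $\mu\sim\mathrm{DP}(\alpha,P_0)$ and $\nu\sim\mathrm{DP}(\eta,Q_0)$, and conditionally independent observations

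$$
y_1,\dots,y_n\sim f_\mu,\qquad y_{01},\dots,y_{0n_0}\sim h=\gamma f_\mu+(1-\gamma)g_\nu. \tag{1}
$$

Equivalently, historical patient $j$ has an indicator $\epsilon_{0j}\sim\mathrm{Ber}(\gamma)$, a cluster parameter $\vartheta_j$ drawn from $\mu$ if $\epsilon_{0j}=1$ and from $\nu$ otherwise, and an outcome $y_{0j}\sim\phi_{\vartheta_j}$. The $\vartheta_j$ are a sample from $M=\gamma\mu+(1-\gamma)\nu$.

Unless stated otherwise, $\gamma\in(0,1)$ is fixed. Our theorems refer to the joint law of parameters and data in (1), so the truth is drawn from the prior.

**Assumption 1.** The measures $\alpha P_0$ and $\eta Q_0$ have continuous positive densities $a$ and $b$ on $\Theta$. Under both $P_0$ and $Q_0$, $Ee^{c|m|}<\infty$ for every $c$, and $Ee^{c/s}<\infty$ for some $c>0$.

We assume this throughout. It holds for normal–inverse-gamma product base measures, the family used by Alt et al. (2026). The control arm of their survival model is the case $d=1$.

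The estimand is $\Psi=\int\psi f_\mu$, where $\psi:\mathbb R^d\to[0,1]$ is measurable and not almost everywhere constant. A milestone survival probability is an example. Define

$$
V(n,n_0)=E\,\mathrm{Var}(\Psi\mid\boldsymbol y,\boldsymbol y_0),\qquad
V^*(n,n_0)=E\,\mathrm{Var}(\Psi\mid\boldsymbol y,\vartheta_1,\dots,\vartheta_{n_0}).
$$

In the second experiment the historical clusters are observed, but their exchangeability is not. It is the more informative one, and comparison with the sample mean gives $V^*\le V\le 1/(2n+2)$.

We ask three questions.

1. Can the historical data alone determine $f_\mu$?
2. By how much can they reduce the variance in a trial with $n$ controls?
3. When they do determine $f_\mu$, how quickly can this happen?

## 3 Methodology

### 3.1 The NP-LEAP as a subset sum problem

Put $\kappa=\alpha+\eta$ and $p=a/(a+b)$. Let $\omega=\{(w_k,\theta_k)\}$ be a Poisson process on $(0,1]\times\Theta$ with intensity $w^{-1}dw\,(a+b)(\theta)\,d\theta$. We call $w_k$ the weight of a point and $\theta_k$ its mark. Given $\omega$, draw independent labels $\xi_k\sim\mathrm{Ber}(p(\theta_k))$, and set

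$$
T_1=\sum_k\xi_kw_k,\qquad T_0=\sum_k(1-\xi_k)w_k,\qquad T=T_0+T_1 .
$$

Independently draw $\theta_+\sim P_0$ and $\theta_-\sim Q_0$. Give these two extra atoms the weights $w_+=\gamma-T_1$ and $w_-=1-\gamma-T_0$, and the labels $\xi_+=1$ and $\xi_-=0$.

**Proposition 1.** *The event $\mathcal E_\gamma=\{w_+>0,\ w_->0\}$ has positive probability. Conditionally on it, the equations*

$$
\gamma\mu=w_+\delta_{\theta_+}+\sum_k\xi_kw_k\delta_{\theta_k},\qquad
(1-\gamma)\nu=w_-\delta_{\theta_-}+\sum_k(1-\xi_k)w_k\delta_{\theta_k}
$$

*define independent $\mu\sim\mathrm{DP}(\alpha,P_0)$ and $\nu\sim\mathrm{DP}(\eta,Q_0)$.*

The proof, in Section A, combines standard facts; compare Arratia, Barbour and Tavaré (1999).

Call the points with $e^{-j}<w_k\le e^{1-j}$ *layer $j$*. The labels in one layer have expected conditional entropy

$$
H=\int_\Theta\Big\{a\log\frac{a+b}{a}+b\log\frac{a+b}{b}\Big\}\,d\theta. \tag{2}
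$$

The first $j$ layers have about $e^{Hj}$ plausible labellings, and the known sum checks them to precision about $e^{-j}$. This suggests a threshold at $H=1$.

### 3.2 Recovery from historical data alone

The conditional law of $f_\mu$ given $\boldsymbol y_0$ is the informative prior that the NP-LEAP brings to the current trial. By martingale convergence, as $n_0\to\infty$ it almost surely converges weakly to a random law $\Pi_\infty$ on $L^1(\mathbb R^d)$.

**Theorem 1.** *Fix $\gamma\in(0,1)$. The following hold almost surely.*

1. *If $H\le1$, then $\Pi_\infty$ is the point mass at the true $f_\mu$. The only exception is the symmetric case $\gamma=1/2$, $a=b$, in which $\Pi_\infty$ gives mass $1/2$ to each of the true $f_\mu$ and $g_\nu$.*
2. *If $H>1$, then $\Pi_\infty$ has no atoms.*

*For $d=1$, both statements remain true if the outcomes are right censored at i.i.d. times independent of everything else.*

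*Proof sketch.* A complex-analytic argument shows that $h$ determines $M$ (Section B). If $H\le1$, then at infinitely many depths $j$ the true labelling is among the $e^{j-\sqrt j}$ most probable ones. A first moment bound excludes any other labelling with this property and the right sum. If $H>1$, the sum has a density given $\omega$, and Bayes' formula gives the true labelling posterior probability zero. The full proof is in Section D.

**Remark.** Theorem 1 does not contradict the non-identifiability of (1). Many pairs $(f,g)$ produce the same $h$. Part 1 says that a single set of prior probability one contains at most one such pair for each $h$, up to label switching.

### 3.3 The largest possible gain from borrowing

For $0\le\rho\le1$, define

$$
\Lambda(\rho)=\int_\Theta\Big\{\big(a^{1/(1+\rho)}+b^{1/(1+\rho)}\big)^{1+\rho}-a-b\Big\}\,d\theta,
\qquad \zeta=\max_{0\le\rho\le1}\{\rho-\Lambda(\rho)\}. \tag{3}
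$$

The function $\Lambda$ is convex, with $\Lambda(0)=0$ and $\Lambda'(0)=H$ (Section E). Hence $0\le\zeta<1$, and $\zeta>0$ exactly when $H<1$.

**Theorem 2.**

1. *Suppose that $\gamma$ is fixed and $H>1$. Alternatively, let $H$ be arbitrary and give $\gamma$ an independent prior that dominates a positive multiple of Lebesgue measure on some interval. Then there is $c>0$ such that*
$$
\frac{c}{n+1}\le V^*(n,n_0)\le V(n,n_0)\le\frac1{2(n+1)}\qquad\text{for all }n,n_0\ge0 .
$$
2. *Suppose that $\gamma$ is fixed. For every $\zeta'>\zeta$ there is $c>0$ such that*
$$
V(n,n_0)\ge V^*(n,n_0)\ge\frac{c}{n+1}\Big(\frac{n+1}{n+n_0+1}\Big)^{\zeta'/2}\qquad\text{for all }n,n_0\ge0 .
$$

*Proof sketch.* Exchange the labels of two components with weights of order $n^{-1/2}$. This changes $\Psi$ by that order, and the current data cannot reliably detect it. The historical data cannot detect it either if smaller components can be relabelled to restore the sum to within $n_0^{-1/2}$. Section E bounds the probability of such a relabelling from below.

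An analyst who knew the indicators $\epsilon_{0j}$ would attain variance $O\{1/(n+\gamma n_0)\}$. Under part 1, the NP-LEAP instead multiplies the effective size of the trial by a bounded factor. Under part 2, the factor is $o(\sqrt{n_0/n})$ as $n_0/n\to\infty$. Censoring only removes information, so the lower bounds hold for censored data too.

### 3.4 The exponent of recovery

**Theorem 3.** *Fix $\gamma\ne1/2$. Then $V^*(0,n_0)\le Cn_0^{-\zeta/2}\log^3n_0$ for $n_0\ge2$. Consequently,*

$$
V^*(0,n_0)=n_0^{-\zeta/2+o(1)} .
$$

*Proof sketch.* Among the labellings of the large clusters whose exchangeable fraction is close to $\gamma$, choose the most probable. Section F bounds the error of this rule. The matching lower bound is Theorem 2.

## 4 Hyperparameter Specification

**Equal base measures.** If $P_0=Q_0$ and $\alpha=\eta$, then $H=2\alpha\log2$ and $\Lambda(\rho)=2\alpha(2^\rho-1)$. Table 1 lists some values. At $\alpha=1/2$,

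$$
\zeta=1-\frac{1+\log\log2}{\log2}=0.08607\ldots
$$

This constant governs the multiplication table problem (Ford, 2008) and the probability that a random permutation fixes a set of given size (Eberhard, Ford and Green, 2016).

| $\alpha=\eta$ | $H$ | Is $f_\mu$ recovered? | $V^*(0,n_0)$ |
|---|---|---|---|
| $0.1$ | $0.139$ | yes | $n_0^{-0.4+o(1)}$ |
| $0.25$ | $0.347$ | yes | $n_0^{-0.25+o(1)}$ |
| $0.5$ | $0.693$ | yes | $n_0^{-0.043\ldots+o(1)}$ |
| $1/(2\log2)$ | $1$ | yes | tends to $0$ more slowly than any power |
| $1$ | $1.386$ | no | bounded away from $0$ |

*Table 1: Recovery without concurrent controls, for $P_0=Q_0$ and any fixed $\gamma\ne1/2$.*

**A diffuse nonexchangeable component.** Convexity gives $H\le\Lambda(1)=2\int\sqrt{ab}$. This tends to zero as the normal location prior in $Q_0$ becomes diffuse. For any fixed $\alpha$, $\eta$ and $P_0$, a sufficiently vague $Q_0$ therefore puts the model in the recovery regime.

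**Hyperpriors.** Alt et al. (2026) give $\alpha$ and $\eta$ gamma priors. Since $H$ is positive, continuous and homogeneous of degree one in $(\alpha,\eta)$, both regimes then have positive probability. The law of large numbers over layers shows that $M$ determines $a+b$, and hence determines $(\alpha,\eta)$ when $P_0\ne Q_0$. In that case Theorem 1 holds with $H$ evaluated at the realized $(\alpha,\eta)$. The prior on $\gamma$ in their primary analysis has a uniform component, so it falls under part 1 of Theorem 2.

## 5 Discussion

Fixing $\gamma$ does more than set an amount of borrowing. It imposes an exact equation on the mixture weights, and below the entropy threshold that equation identifies the current population. The threshold does not depend on $\gamma$. Above it, the posterior classifies $\gamma n_0$ patients as exchangeable on average, while their effect on the variance stays within a constant factor. The number of patients so classified is therefore not an effective sample size for the NP-LEAP.

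The results have three limitations. First, they concern truths drawn from the prior, with the analysis using the value of $\gamma$ that generated the data. They give no guarantee at an arbitrary fixed pair of densities. Second, recovery relies on the discreteness of the Dirichlet process, so it shows how strong an assumption the prior makes and is no argument for dropping concurrent controls. Third, we prove that $\zeta/2$ is attained only for $n=0$ and observed cluster parameters. With Gaussian outcomes and $H\le1$, we prove recovery and a lower bound on the variance, and the exact rate remains open.

---

## Supplementary Material

Constants $c,C>0$ may change between lines and never depend on $n$, $n_0$ or $\varepsilon$. Calculations with the Poisson process use its unconditioned law unless we say otherwise. Almost sure statements then also hold given $\mathcal E_\gamma$.

For a labelling $x$ of finitely many atoms, write

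$$
q(x)=\prod_kp(\theta_k)^{x_k}\{1-p(\theta_k)\}^{1-x_k}.
$$

Let $q_j(\xi)$ be this product over the Poisson points in layers $1,\dots,j$, with their true labels. Each layer has $w^{-1}dw$-mass one, so $-\log q_j(\xi)$ is a random walk with i.i.d. steps of mean $H$. The step variance $\int\{a\log^2p+b\log^2(1-p)\}$ is positive, and it is finite because $u\log^2u$ is bounded on $(0,1]$.

### A Proof of the Poisson representation

The points with label 1 and those with label 0 form independent Poisson processes. It suffices to treat label 1, which has intensity $w^{-1}dw\,a\,d\theta$.

The gamma process has intensity $e^{-w}w^{-1}dw\,a\,d\theta$ on $(0,\infty)\times\Theta$. Its total mass is $\mathrm{Gamma}(\alpha,1)$ and is independent of the normalized measure, which is $\mathrm{DP}(\alpha,P_0)$ (Ferguson, 1973). On $\{T_1<1\}$, the law of our process has density proportional to $e^{T_1}$ with respect to the law of the gamma process.

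It follows that $P(T_1<\gamma)>0$. Given this event, $T_1/\gamma\sim\mathrm{Beta}(\alpha,1)$, independently of $\mu'=T_1^{-1}\sum\xi_kw_k\delta_{\theta_k}\sim\mathrm{DP}(\alpha,P_0)$. The stick-breaking identity (Sethuraman, 1994) gives

$$
(1-T_1/\gamma)\delta_{\theta_+}+(T_1/\gamma)\mu'\sim\mathrm{DP}(\alpha,P_0).\qquad\square
$$

### B The density determines the mixing measure

General location-scale normal mixtures are not identifiable, so we use the decay of the weights. The next lemma is analogous to Beurling's (1934) uniqueness theorem for series of simple fractions with exponentially small coefficients.

**Lemma 1.** *Let $\beta_k$ be real with $|\beta_k|\le Ce^{-ck}$, and let $\theta_k=(m_k,s_k)$ satisfy $|m_k|=o(\log k)$. If $\sum\beta_k\phi_{\theta_k}=0$ almost everywhere, then $\sum\beta_k\delta_{\theta_k}=0$.*

*Proof.* Scale so that $\sum|\beta_k|\le1$. Fix a unit vector $u\in\mathbb R^d$ and a level $s>0$ distinct from every $s_k$. For $z\in\mathbb C$, put

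$$
e_k(z)=\beta_k\exp\{iz\,u\cdot m_k-(s_k-s)z^2/2\},\qquad G(z)=\sum_{s_k<s}e_k(z).
$$

For every $\tau>0$ we have $|m_k|\le\tau\log k+C_\tau$. Therefore $F(r)=\sum|\beta_k|e^{r|m_k|}$ is finite, and $\log F(r)\le\tau r\log r+O_\tau(r)$ as $r\to\infty$. In particular, $G$ is entire.

Taking Fourier transforms gives $G=-\sum_{s_k>s}e_k$ on the real line. By analytic continuation, this identity holds on both sectors where $\mathrm{Re}\,z^2>0$, and it gives $|G(z)|\le F(|z|)$ there. Where $\mathrm{Re}\,z^2\le0$, the definition of $G$ gives the same bound. Thus

$$
\log|G(z)|\le o(|z|\log|z|)\qquad(|z|\to\infty). \tag{4}
$$

For real $x$, the identity gives $|G(x)|\le1$ and

$$
|G(x)|\le e^{-d_N(s)x^2/2}+Ce^{-cN},\qquad d_N(s)=\min_{k\le N}|s_k-s|. \tag{5}
$$

Given $\tau>0$, call $j$ good for $s$ if $d_{2^j}(s)\ge\tau2^{-j}$. Each $j$ is bad only for a set of levels of measure at most $2\tau$. By Fatou's lemma, outside a set of levels of measure at most $4\tau$, the bad indices have lower density at most $1/2$. So for almost every $s$ there is $\tau>0$ such that, for infinitely many $J$, at least $J/3$ of the indices $j\le J$ are good.

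Fix such an $s$ and suppose that $G\not\equiv0$. Carleman's formula (Titchmarsh, 1939, §3.7) implies that

$$
\frac1{\pi R}\int_0^\pi\log|G(Re^{i\varphi})|\sin\varphi\,d\varphi+\frac1{2\pi}\int_1^R\Big(\frac1{x^2}-\frac1{R^2}\Big)\log|G(x)G(-x)|\,dx
$$

is bounded below as $R\to\infty$. Take $R=2^{J+2}$. By (4), the first term is at most $o(J)$. The second integrand is nonpositive. By (5), each large good $j\le J$ has $\log|G(\pm x)|\le-c2^j$ on $[2^j,2^{j+1}]$, and so contributes at most $-c$. The expression therefore tends to $-\infty$ along a subsequence, a contradiction.

For almost every $s$ we have shown that $\sum_{s_k<s}\beta_k\exp(it\cdot m_k-s_k|t|^2/2)=0$ for all $t\in\mathbb R^d$. Subtract two such identities and let their levels approach a given $s'$ from either side. Dominated convergence gives $\sum_{s_k=s'}\beta_ke^{it\cdot m_k}=0$. Uniqueness of Fourier transforms completes the proof. $\square$

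Stick-breaking weights almost surely decay exponentially, by the strong law of large numbers. Assumption 1 and the Borel–Cantelli lemma give $|m_k|=o(\log k)$ and $1/s_k=O(\log k)$. These properties survive the interleaving of finitely many sequences. By Lemma 1, on a set of prior probability one, $h$ determines $M$ and $f_\mu$ determines $\mu$.

### C Two subset sum estimates

For the first estimate, we allow the weight intensity $\ell$ to be either $dw/w$ or $\sum_{j=1}^{n_0}j^{-1}\delta_{j/n_0}$. Put $\iota=0$ in the first case and $\iota=1/n_0$ in the second. Then $\int_Iw\,d\ell\le|I|+\iota$ for every interval $I$. We also allow $w_+=\gamma'-T_1$ and $w_-=1-\gamma'-T_0$ for any constant $\gamma'$.

Fix $\varepsilon\in(0,1)$ and let $L=\ell((\varepsilon,1])$. List the Poisson points of weight above $\varepsilon$ in random order as $1,\dots,K$. Let $\mathcal F$ be generated by $K$, the marks and labels of these points, $\theta_\pm$, and all the smaller labelled points. Then $K\sim\mathrm{Poisson}(\kappa L)$. Given $\mathcal F$, the weights $w_1,\dots,w_K$ are i.i.d. with law $\ell/L$ on $(\varepsilon,1]$.

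For a labelling $x=(x_+,x_-,x_1,\dots,x_K)$, let

$$
W(x)=x_+w_++x_-w_-+\sum_{k\le K}x_kw_k .
$$

Say that $x$ *separates* point $k$ if $\xi_k=1$ and $x_k\ne x_+$, or if $\xi_k=0$ and $x_k\ne x_-$. Let $D(x)$ be the total weight of the separated points.

**Lemma 2.** *For every $\mathcal F$-measurable set $\mathcal X$ of labellings and every $\Delta>0$,*

$$
E\Big[\sum_{x\in\mathcal X}D(x)\mathbf 1\{|W(x)-\gamma|\le\Delta\}\,\Big|\,\mathcal F\Big]\le|\mathcal X|\,\frac{K(2\Delta+\iota)}{L}.
$$

*Proof.* Substitute the definitions of $w_\pm$ into $W(x)$. The coefficient of $w_k$ is $x_k-x_+$ if $\xi_k=1$ and $x_k-x_-$ otherwise, so it is $\pm1$ for a separated point. Given the other weights, the event therefore confines such a $w_k$ to an interval $I$ of length $2\Delta$. We have $E[w_k\mathbf 1\{w_k\in I\}]\le(2\Delta+\iota)/L$. Sum over $k$ and $x$. $\square$

Now take $\ell=dw/w$. For $\varepsilon\in(0,1]$, let $I_i=[i\varepsilon,(i+1)\varepsilon)$ and $J=\lceil\log(1/\varepsilon)\rceil$.

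**Lemma 3.** *Let $A\ge1$ and $\tau>0$, with $\tau\ne1$. Let $\mathcal T$ be the event that $q_j(\xi)\le Ae^{-\tau j}$ for all $j\le J$. Then*

$$
E\sum_iP(\mathcal T,\ T_1\in I_i\mid\omega)^2\le C_\tau A\,\varepsilon^{\min(\tau,1)} .
$$

*This holds for any integrable intensities $a,b$, and also if the layers beyond $J$ use a different pair.*

*Proof.* Let $\xi'$ be a conditionally independent copy of $\xi$ given $\omega$, with sum $T_1'$. The left side is at most $P(\mathcal T,\ |T_1-T_1'|\le\varepsilon)$. For $0\le j\le J$, the probability that $\mathcal T$ holds and the two labellings agree on the first $j$ layers is at most $Ae^{-\tau j}$.

Condition on the number of points, the marks and both labellings in each layer. The weights are then independent, and those in layer $j$ have density $1/w\le e^j$. If the labellings first differ in layer $j$, the conditional probability that $|T_1-T_1'|\le\varepsilon$ is at most $2\varepsilon e^j$. The total is at most

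$$
\sum_{j=1}^J2\varepsilon e^jAe^{-\tau(j-1)}+Ae^{-\tau J}\le C_\tau A\,\varepsilon^{\min(\tau,1)}.\qquad\square
$$

### D Proof of Theorem 1

The infinite historical sample determines $h$, and given $h$ it is independent of $\mu$. Hence $\Pi_\infty$ is the conditional law of $f_\mu$ given $h$.

The same is true under censoring. The sample then determines $h$ on a left half-line. For complex $z$,

$$
|\phi_{\theta_k}(z)|\le s_k^{-1/2}\exp\{(\mathrm{Im}\,z)^2/(2s_k)\}.
$$

Since $1/s_k=O(\log k)$ and the weights decay exponentially, $h$ is almost surely entire. It is thus determined everywhere.

#### D.1 The case $H\le1$

For a labelling $x$ of all atoms of $M$, let $x^{(j)}$ be its restriction to the atoms of weight above $e^{-j}$. Call $x$ *admissible* if its atoms with label 1 have total weight $\gamma$ and

$$
q(x^{(j)})\ge e^{-j+\sqrt j}\quad\text{for infinitely many }j .
$$

This definition depends only on $M$ and $x$.

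The true labelling is almost surely admissible. Indeed, $\liminf_j\{-\log q_j(\xi)-j\}/\sqrt j=-\infty$, by the strong law if $H<1$ and by the law of the iterated logarithm if $H=1$. The atoms $\theta_\pm$ contribute only a fixed positive factor to $q$.

Apply Lemma 2 with $\gamma'=\gamma$, $\varepsilon=e^{-j}$, $\Delta=j^2e^{-j}$ and $\mathcal X_j=\{x:q(x)\ge e^{-j+\sqrt j}\}$. Since $q$ is a probability mass function, $|\mathcal X_j|\le e^{j-\sqrt j}$. Therefore

$$
X_j=\sum_{x\in\mathcal X_j}D(x)\mathbf 1\{|W(x)-\gamma|\le j^2e^{-j}\}
\quad\text{satisfies}\quad EX_j\le2\kappa j^2e^{-\sqrt j}.
$$

These bounds are summable, so $X_j\to0$ almost surely. The Poisson points of weight at most $e^{-j}$ have expected total weight $\kappa e^{-j}$. By Markov's inequality and the Borel–Cantelli lemma, this total is eventually at most $j^2e^{-j}$.

Work on these almost sure events and on $\mathcal E_\gamma$, and let $x$ be any admissible labelling. For infinitely many $j$, the restriction $x^{(j)}$ contributes to $X_j$, so $D(x^{(j)})\le X_j$. Once $e^{-j}<\min(w_+,w_-)$, the quantity $D(x^{(j)})$ is nondecreasing in $j$. It must therefore vanish. Thus $x$ is constant on the atoms of $\mu$ and constant on those of $\nu$. Since its sum is $\gamma$, either $x=\xi$, or $\gamma=1/2$ and $x=1-\xi$.

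Let $(\mu',\nu')$ be a conditionally independent copy of $(\mu,\nu)$ given $h$. By Section B it has the same $M$. Its marginal law is the prior, so its labelling of $M$ is almost surely admissible. If $\gamma\ne1/2$, this proves that $\mu'=\mu$.

If $\gamma=1/2$ and $a\ne b$, choose a set $\Theta'$ with $\int_{\Theta'}a\ne\int_{\Theta'}b$. Count the atoms in $\Theta'$ that have weight above $e^{-j}$ and label 1, and divide by $j$. For a draw from the prior, this ratio tends to $\int_{\Theta'}a$. For $1-\xi$, it tends to $\int_{\Theta'}b$. So again $\mu'=\mu$.

In the remaining case, $\mu'\in\{\mu,\nu\}$, and symmetry gives each value probability $1/2$. $\square$

#### D.2 The case $H>1$

Fix $\tau\in(1,H)$, and let $\mathcal T_A$ be the event that $q_j(\xi)\le Ae^{-\tau j}$ for all $j$. By the strong law, $P(\mathcal T_A)\to1$ as $A\to\infty$.

By Lemma 3, the histogram densities of the measure $P(\mathcal T_A,\ T_1\in\cdot\mid\omega)$ have expected squared $L^2$ norm bounded uniformly in the bin width. By Fatou's lemma, almost surely a subsequence with widths tending to zero is bounded in $L^2$. The measure therefore has a density. Letting $A\to\infty$ shows that $T_1$ has a density given $\omega$.

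Let $U_j$ be the contribution to $T_1$ from the layers beyond $j$, so that $U_0=T_1$. By scale invariance, $U_j$ has a density $u_j$ given $\omega$. Moreover, $e^{-j}u_j(U_j)$ has the same law as $u_0(T_1)$, which is almost surely positive and finite. By Bayes' formula, the conditional probability given $(\omega,T_1)$ of the true labels in the first $j$ layers is

$$
\frac{q_j(\xi)u_j(U_j)}{u_0(T_1)}=e^jq_j(\xi)\cdot\frac{e^{-j}u_j(U_j)}{u_0(T_1)} .
$$

The first factor tends to zero almost surely, and the second is bounded in probability. So the conditional law of $\xi$ given $(\omega,T_1)$ almost surely gives mass zero to the true $\xi$. It therefore has no atoms.

The variables $(\omega,T_1,\theta_\pm)$ determine both $\mathcal E_\gamma$ and $h$. Given these variables, distinct labellings give distinct $\mu$. By Section B, the conditional law of $f_\mu$ then has no atoms. The law of $f_\mu$ given $h$ is a mixture of such laws, so it has no atoms either. $\square$

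### E Proof of Theorem 2

#### E.1 A lower bound on the ambiguity of the sum

With $\sigma=1/(1+\rho)$, define

$$
a_\rho=a^\sigma(a^\sigma+b^\sigma)^\rho,\qquad b_\rho=b^\sigma(a^\sigma+b^\sigma)^\rho,\qquad p_\rho=\frac{a_\rho}{a_\rho+b_\rho}.
$$

Let $H_\rho$ be the entropy (2) of $(a_\rho,b_\rho)$. Direct calculation gives

$$
a+b\le a_\rho+b_\rho\le2(a+b),\quad \frac{a_\rho}a=p_\rho^{-\rho},\quad\frac{b_\rho}b=(1-p_\rho)^{-\rho},\quad\Lambda'(\rho)=H_\rho. \tag{6}
$$

As $\rho$ increases, $a_\rho+b_\rho$ increases and $p_\rho$ moves toward $1/2$. So $H_\rho$ increases, and $\Lambda$ is convex.

For a compact $\mathcal K\subset\Theta$ with nonempty interior, let $H_{\mathcal K}$ and $\zeta_{\mathcal K}$ be computed from the restrictions of $a,b$ to $\mathcal K$. As $\mathcal K\uparrow\Theta$, we have $H_{\mathcal K}\to H$ by monotone convergence and $\zeta_{\mathcal K}\to\zeta$ by (6).

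**Lemma 4.** *Restrict the Poisson process to marks in $\mathcal K$, and put $\lambda_i=P(T_1\in I_i\mid\omega)$. Suppose that $\zeta'>\zeta_{\mathcal K}$, or that $\zeta'=0$ and $H_{\mathcal K}>1$. There are $S,c>0$ such that, for all $\varepsilon\in(0,1]$,*

$$
E\Big[\mathbf 1\{T\le S\}\sum_{i,i'}\min(\lambda_i,\lambda_{i'})\Big]\ge c\,\varepsilon^{\zeta'-1}.
$$

*Proof.* All integrals in this proof are over $\mathcal K$. Define the rank of bin $i$ as $\#\{i':\lambda_{i'}\ge\lambda_i\}$, and let $R$ be the rank of the bin containing $T_1$. The left side is at least $E[R\,\mathbf 1\{T\le S\}]$. For any $r>0$, at most $r$ bins have rank at most $r$, and $\omega$ determines which they are.

Let $\rho$ maximize $\rho-\Lambda(\rho)$. Let $Q$ be the law under which the first $J$ layers have intensities $a_\rho,b_\rho$ and the others are unchanged. The ranks remain the same functions of $\omega$. By (6), $\log(dQ/dP)$ is under $Q$ a sum of $J$ i.i.d. variables with finite variance and mean $\Gamma=\rho H_\rho-\Lambda(\rho)$.

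At the maximizer, either $H_\rho=1$, or $H_\rho<1$ and $\rho=1$, or $H_\rho>1$ and $\rho=0$. In each case,

$$
\Gamma-\min(H_\rho,1)=\zeta_{\mathcal K}-1. \tag{7}
$$

Take $\tau\in(0,H_\rho)$ with $\tau\ne1$, and define $\mathcal T$ as in Lemma 3, using $p_\rho$. For large constants $A$, $S$ and $C$, each of the events

$$
\mathcal T,\qquad\{T\le S\},\qquad\{\log(dQ/dP)\le\Gamma J+C\sqrt J\}
$$

has $Q$-probability at least $0.9$, uniformly in $J$. This follows from the strong law, Markov's inequality and Chebyshev's inequality, respectively. By Lemma 3 under $Q$ and the Cauchy–Schwarz inequality,

$$
Q(\mathcal T,\ R\le r)\le\{Cr\varepsilon^{\min(\tau,1)}\}^{1/2}\le0.1
\qquad\text{for }r=c\,\varepsilon^{-\min(\tau,1)}.
$$

Changing measure gives $P(R>r,\ T\le S)\ge0.6\,e^{-\Gamma J-C\sqrt J}$. Hence

$$
E[R\,\mathbf 1\{T\le S\}]\ge c\,\varepsilon^{\Gamma-\min(\tau,1)}e^{-C\sqrt J}.
$$

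If $\zeta'>\zeta_{\mathcal K}$, take $\tau$ close to $H_\rho$ and use (7). If $H_{\mathcal K}>1$, then $\rho=0$ and $Q=P$. Taking $\tau>1$ then gives the bound $c/\varepsilon$, with no loss from the change of measure. $\square$

#### E.2 Fixed $\gamma$

Put $\zeta'=0$ for part 1. The function $\bar\psi(\theta)=\int\psi\phi_\theta$ is continuous, and letting $s\to0$ shows that it is not constant. Make the following choices.

- Take closed balls $\mathcal K_1,\mathcal K_2\subset\Theta$ with $\min_{\mathcal K_1}\bar\psi-\max_{\mathcal K_2}\bar\psi=c_\psi>0$.
- Take a compact $\mathcal K\supset\mathcal K_1\cup\mathcal K_2$ to which Lemma 4 applies, and let $S$ be its constant.
- Take a closed ball $\mathcal K_+$ whose variances all exceed twice those in $\mathcal K$. Then $\phi_\theta\le C\phi_{\theta_+}$ for $\theta\in\mathcal K$ and $\theta_+\in\mathcal K_+$.

For a small constant $c_0$, set

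$$
t=\frac{\min(\gamma,1-\gamma)}2,\quad B=\frac{3S+7}{c_\psi},\quad\delta=\frac{c_0}{\sqrt{n+1}},\quad\varepsilon=\sqrt{\frac{n+1}{n+n_0+1}} .
$$

Split the Poisson process into three independent parts. *Small* points have $w\le\delta$ and $\theta\in\mathcal K$. *Window* points have $B\le w/\delta\le B+2S+4$ and $\theta\in\mathcal K_1\cup\mathcal K_2$. All others are *remaining* points. Let $\mathcal A$ be the event that:

- the small points have total weight at most $S\delta$;
- there are exactly two window points, $(w_1,\theta_1)$ and $(w_2,\theta_2)$, with $\theta_i\in\mathcal K_i$ and different labels;
- the remaining points have total weight at most $t/2$;
- $\theta_+\in\mathcal K_+$.

These conditions are independent. The last three have probabilities bounded below uniformly in $n$, by scale invariance and because $P(T\le t/2)>0$. For $c_0$ small, $\mathcal A$ implies $T\le t$, and hence $w_\pm\ge t$. So $\mathcal A\subset\mathcal E_\gamma$, and it suffices to bound the squared error on $\mathcal A$ from below under the unconditioned law.

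Condition on $\mathcal A$, $\omega$, $\theta_\pm$ and the labels of the remaining points. Two independent things are still unknown. One is the index $Z\in\{1,2\}$ of the window point with label 1, which takes each value with probability at least $c$. The other is the labelling of the small points. Let $\delta U$ be their total weight with label 1. By scale invariance, the small points with weights divided by $\delta$ form the process of Lemma 4, and $U\in I_i$ has conditional probability $\lambda_i$.

Put $v=(w_1-w_2)/\delta$ and $l=\lfloor v/\varepsilon\rfloor$. Compare any configuration having $Z=1$ and $U\in I_i$ with any having $Z=2$ and $U\in I_{i+l}$. Mark the second with primes. Their values of $T_1$ differ by at most $2\delta\varepsilon$, and the following hold.

1. The measures $M$ and $M'$ differ by moving at most $2\delta\varepsilon$ of mass between $\theta_+$ and $\theta_-$. The chi-square bound on Kullback–Leibler divergence gives $\mathrm{KL}(M\mid M')\le8\delta^2\varepsilon^2/t$.
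2. We have $|f_\mu-f_{\mu'}|\le C\delta\phi_{\theta_+}$ and $f_{\mu'}\ge t\phi_{\theta_+}$. Hence $\mathrm{KL}(f_\mu\mid f_{\mu'})\le C\delta^2$.
3. Accounting for the window points, the small points and $\theta_+$ gives
$$
\gamma(\Psi-\Psi')\ge\{Bc_\psi-(2S+4)-S-2\}\delta=\delta .
$$

The two laws $P_1,P_2$ of the data $(\boldsymbol y,\vartheta_1,\dots,\vartheta_{n_0})$ thus satisfy $\mathrm{KL}(P_1\mid P_2)\le C(n\delta^2+n_0\delta^2\varepsilon^2)\le C$. We use the inequality $\int\min(dP_1,dP_2)\ge\frac12e^{-\mathrm{KL}(P_1\mid P_2)}$ (Tsybakov, 2009, Lemma 2.6). It shows that the two mean squared errors of any estimator sum to at least $c\delta^2$. The conditional Bayes risk is therefore at least

$$
c\,\delta^2\sum_i\min(\lambda_i,\lambda_{i+l}).
$$

Only shifts with $|l|\varepsilon\le S$ contribute. The variable $v$ is independent of the small points and has density at least $c$ on $[-S-1,S+1]$, so each such shift has probability at least $c\varepsilon$. Averaging over $v$ and applying Lemma 4 gives

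$$
V^*(n,n_0)\ge c\,\delta^2\varepsilon\cdot\varepsilon^{\zeta'-1}=c\,\delta^2\varepsilon^{\zeta'} .
$$

This proves both assertions for fixed $\gamma$.

#### E.3 Random $\gamma$

Choose $\gamma_1$ and $t$ with $0<t<\gamma_1<1-3t$ such that the prior dominates $c\,d\gamma$ on $[\gamma_1,\gamma_1+2t]$. Define $\mathcal A$ as above, with this $t$, $S=1$ and $\mathcal K=\mathcal K_1\cup\mathcal K_2$. Its probability is bounded below.

Change variables from $\gamma$ to $w_+=\gamma-T_1$. By Proposition 1, on $\mathcal A\cap\{\gamma_1\le w_+\le\gamma_1+t\}$ the joint prior dominates a positive multiple of the product of $dw_+$ and the unconditioned law. Under this product measure, condition on everything except $Z$, holding $w_+$ fixed.

Since $w_-=1-w_+-T$, both values of $Z$ give the same $M$. They give $\gamma-\gamma'=w_1-w_2$, and therefore

$$
\gamma(f_\mu-f_{\mu'})=w_1\phi_{\theta_1}-w_2\phi_{\theta_2}-(w_1-w_2)f_{\mu'} .
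$$

It follows that $|f_\mu-f_{\mu'}|\le C\delta f_{\mu'}$ and $\Psi-\Psi'\ge\delta$. The same two-point inequality gives $V^*(n,n_0)\ge c\delta^2$. $\square$

### F Proof of Theorem 3

We may assume that $\zeta>0$ and that $n_0$ is large. Put $\varepsilon=n_0^{-1/2}$ and $\Delta=\varepsilon\log^2n_0$. Let $N=\sum_j\epsilon_{0j}$ and $\gamma'=N/n_0$. By Hoeffding's inequality, $|\gamma'-\gamma|\le\Delta/2$ outside an event of probability $O(\varepsilon)$. Condition on indicators for which this holds. In this section, the weight of a cluster is its size divided by $n_0$.

#### F.1 A discrete version of Proposition 1

The exchangeable clusters have i.i.d. marks from $P_0$. By the Ewens formula (Antoniak, 1974), the numbers $c_j$ of these clusters of size $j$ have probability proportional to $\prod_j(\alpha/j)^{c_j}/c_j!$ on $\{\sum jc_j=N\}$.

Remove the cluster of the first exchangeable patient, which is a size-biased choice. Counts $c'$ for the other clusters, with $j_*=N-\sum jc_j'\ge1$, then have probability proportional to

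$$
\prod_j\frac{(\alpha/j)^{c_j'}}{c_j'!}\cdot\frac{\alpha/j_*}{c'_{j_*}+1}\cdot\frac{j_*(c'_{j_*}+1)}N
=\frac\alpha N\prod_j\frac{(\alpha/j)^{c_j'}}{c_j'!}.
$$

They are thus independent $\mathrm{Poisson}(\alpha/j)$ counts conditioned on $\sum jc_j'<N$. The same argument applies to the nonexchangeable patients. So the clusters follow the discrete model of Section C, conditioned on $w_\pm>0$.

This conditioning event has probability at least $c$. Indeed, for a small constant $t$, with probability at least $c$ no point has weight above $t$. Independently, the other points have expected total weight at most $\kappa t$.

Two further events have probability $O(\varepsilon)$.

- The first is $\min(w_+,w_-)\le\varepsilon$. For $j\le N/2$,
$$
P(j_*=j)=\frac{\alpha\,(N-1)!\,\Gamma(N-j+\alpha)}{(N-j)!\,\Gamma(N+\alpha)}\le\frac CN,
$$
and the same bound holds for the other class.
- The second is that the Poisson points of weight at most $\varepsilon$ have total weight $T'>\Delta/2$. This follows from $Ee^{T'/\varepsilon}\le e^{2\kappa}$.

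Let $\mathcal B$ be the event that neither occurs.

#### F.2 The estimator and its error

Among the labellings of the clusters of weight above $\varepsilon$ that satisfy $|W(x)-\gamma|\le\Delta$, let $\hat x$ maximize $q(x)$. Set

$$
\hat\Psi=\gamma^{-1}\sum_k\hat x_kw_k\bar\psi(\theta_k),\qquad
\tilde\Psi=(\gamma n_0)^{-1}\sum_j\epsilon_{0j}\bar\psi(\vartheta_j),
$$

with $\hat\Psi=0$ if no labelling qualifies. Both lie in $[0,1/\gamma]$, and unconditionally $E(\tilde\Psi-\Psi)^2\le C/n_0$. It suffices to bound $E|\hat\Psi-\tilde\Psi|$.

On $\mathcal B$ the true labelling qualifies, so $q(\hat x)\ge q(\xi)$. We claim that also

$$
|\hat\Psi-\tilde\Psi|\le C\{D(\hat x)+\Delta\}. \tag{8}
$$

If $(\hat x_+,\hat x_-)=(1,0)$, then $D(\hat x)$ is the total weight of the mislabelled large clusters, and (8) follows. Otherwise, $\hat x_+\gamma+\hat x_-(1-\gamma)$ lies in $\{0,1,1-\gamma\}$ and differs from $W(\hat x)$ by at most $D(\hat x)+\Delta$. Hence

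$$
D(\hat x)\ge\min(\gamma,\,1-\gamma,\,|1-2\gamma|)-2\Delta\ge c,
$$

and (8) holds again.

Let $\mathcal X=\{x:q(x)\ge q(\xi)\}$, which is $\mathcal F$-measurable. On $\mathcal B$, the quantity $D(\hat x)$ is at most $1$ and at most the sum in Lemma 2. Remove the conditioning on $w_\pm>0$ at the cost of a constant factor. Lemma 2 and Jensen's inequality give, for $0<\rho\le1$,

$$
E[D(\hat x)\mathbf 1_{\mathcal B}]\le C\,E\min\{1,\,3\Delta K|\mathcal X|\}\le C\Delta^\rho\,E\big[K|\mathcal X|^\rho\big]. \tag{9}
$$

With $\sigma=1/(1+\rho)$,

$$
|\mathcal X|\le\sum_x\Big\{\frac{q(x)}{q(\xi)}\Big\}^\sigma=\prod_{k\in\{+,-,1,\dots,K\}}(1+r_k^\sigma),
$$

where $r_k=(b/a)(\theta_k)$ if $\xi_k=1$ and $r_k=(a/b)(\theta_k)$ otherwise. The factors are independent given $K$. For each Poisson point,

$$
E(1+r_k^\sigma)^\rho=\kappa^{-1}\int(a_\rho+b_\rho)=1+\Lambda(\rho)/\kappa .
$$

For the two extra atoms, the corresponding means are $\alpha^{-1}\int a_\rho$ and $\eta^{-1}\int b_\rho$, both finite. Since $K\sim\mathrm{Poisson}(\kappa L)$ and $L=\log(1/\varepsilon)+o(1)$,

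$$
E\big[K|\mathcal X|^\rho\big]\le CLe^{L\Lambda(\rho)}\le C\varepsilon^{-\Lambda(\rho)}\log n_0 .
$$

Substitute this in (9) and take the maximizing $\rho$ in (3). The result is $C\varepsilon^\zeta\log^3n_0$. Since $\zeta<1$, this absorbs the terms $O(\Delta)$ and $O(\varepsilon)$. Thus $V^*(0,n_0)\le Cn_0^{-\zeta/2}\log^3n_0$. $\square$
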